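# The Cost of Robustness to Heterogeneity in Inference on Stationary Distributions from Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short a confidence interval for the stationary distribution can be in the dynamic heterogeneous distribution regression model when coverage must hold for every degree of heterogeneity. The outcome takes $K$ values, the only covariate is its lag, and initial conditions are unrestricted. There are $N$ units and $T$ periods. Spells last about $M$ periods, and transition probabilities vary across units by a relative amount $\sigma$. For binary outcomes we bound the optimal expected length from both sides by one explicit function of $(N,T,M,\sigma)$, up to constant factors in the length, in $\sigma$ and in $T/M$. With $M$ fixed and $3\le T\le N$, the length that Fernández-Val, Gao, Liao and Vella obtain under $N=o(T^2)$ is attainable when $T\log(1/\sigma)$ exceeds a large multiple of $\log N$, and unattainable below a small multiple. When $M\ge T$, robustness has a polynomial cost. For every $K$, and $T$ above a constant, the best interval that is valid for all populations of Markov chains has length of order $\min\{1,N^{-1/2}(M/T)^{(K+2)/2}\}$ at homogeneous populations. It is therefore informative only if $M\ll TN^{1/(K+2)}$, compared with $M\ll NT$ when homogeneity is known.

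## 1. Introduction

Fernández-Val, Gao, Liao and Vella (2022), henceforth FGLV, propose a dynamic distribution regression in which every coefficient is unit specific. With a discrete outcome, each unit follows its own Markov chain, and long-run questions are answered by averaging the units' stationary distributions. Their confidence intervals adapt to the unknown degree of heterogeneity $\sigma$ and have length of order
$$
\frac{\sigma}{\sqrt N}+\frac1{\sqrt{NT}}. \tag{1.1}
$$
At a homogeneous population this is the rate of the pooled estimator, so robustness costs nothing in terms of rates.

Their result requires $N=o(T^2)$. It also requires each unit to change state many times during the sample, which is doubtful in the study of poverty traps. This paper asks how far any procedure can relax these two requirements.

Let $M$ be the typical length of a spell, and let $\lambda=T/M$ be the typical number of moves per unit. For a binary outcome without other covariates, Theorem 4.1 shows that the optimal length is governed by
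$$
\Gamma(\sigma,\lambda):=\min\left\{1,\ \frac{\sigma}{\sqrt N}+\frac1{\sqrt{N\lambda}}+\frac1N+\min_{1\le k\le (T-1)/2}\left[\sigma^{2k}+\frac{(k/\lambda)^{2k}}{\sqrt N}\right]\right\}. \tag{1.2}
$$
The lower and upper bounds differ only by constant factors multiplying $\Gamma$, $\sigma$ and $\lambda$. The upper bound is attained by one interval, which uses neither $\sigma$ nor $M$ and is valid in finite samples.

The first two terms of the sum correspond to (1.1). The last term is the cost of verifying from the data that heterogeneity is small. The verification uses a moment of order $2k$, whose size is $\sigma^{2k}$ and whose sampling error grows quickly with $k$ when moves are rare.

This formula gives different answers for the two requirements. The condition $N=o(T^2)$ can be weakened to $\log N\le cT\log(1/\sigma)$ for a small constant $c$, when $M$ is fixed and $3\le T\le N$. In contrast, frequent moves are essential. If $\lambda\le1$ and $T\ge3$, the optimal length at a homogeneous population has order $\min\{1,(N\lambda^4)^{-1/2}\}$, whereas the pooled estimator has error $(N\lambda)^{-1/2}$.

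Theorem 4.2 finds the corresponding exponent for $K$ outcome values. It equals $K+2$, so the cost of robustness rises with every additional income class.

### 1.1. Implications for labor income dynamics

The application in FGLV has $N=1629$ and $T\approx20$. For workers without a high school degree, the reported upper decile of the expected time to leave poverty is about 176 years. At these sample sizes, $NT\approx33{,}000$, while $TN^{1/4}\approx127$ for two income classes and $TN^{1/7}\approx58$ for five.

These figures ignore constants and are not a test of the empirical findings. They do suggest that the limit derived here can matter at the levels of persistence that such studies report.

### 1.2. Relationship with existing literature

Inference that is uniform over the degree of heterogeneity was developed for linear panels by Liao and Yang (2018) and Lu and Su (2023), and for distribution regression by FGLV. Remark 5.1 of FGLV notes that higher-order bias corrections would allow larger $N$. We study the best length over all procedures.

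The difficulty of separating slow mobility from heterogeneity goes back to the mover–stayer model of Blumen, Kogan and McCarthy (1955). Honoré (1993) shows the identifying power of repeated spells, and Browning and Carro (2014) study identification of mixtures of two-state chains. Leskelä and Dreveton (2026) give finite-sample upper bounds for the pooled state frequencies of heterogeneous chains. With nonstationary initial conditions, their bound does not vanish as $N\to\infty$ unless the panel is long relative to the mixing time.

For average effects in nonlinear panels, Chernozhukov, Fernández-Val, Hahn and Newey (2013) and Davezies, D'Haultfœuille and Laage (2021) obtain bounds that shrink exponentially in $T$. Beyhum, Dhaene, Pakel and Weidner (2026) construct estimators with exponentially small bias. The possibility that $T\asymp\log N$ suffices when $\sigma$ and $M$ are fixed is therefore not our contribution. To our knowledge, the dependence of the optimal length on $\sigma$ and $M$, and the exponent $K+2$, are new.

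The closest minimax results concern binomial mixtures. Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) estimate the mixing distribution. Kania, Wasserman and Balakrishnan (2025) derive optimal tests of homogeneity, including for rare outcomes. In those models every unit is exposed to its own success probability in every trial. Here a unit reveals a transition probability only after reaching the relevant state, and this determines our exponents.

We use several established ideas. Bounding the length at one distribution subject to coverage at others follows Low (1997). Moment matching follows Lepski, Nemirovski and Spokoiny (1999). Our interval projects a confidence region for cell probabilities, as in Chernozhukov et al. (2013) and Ignatiadis and Wager (2022). To analyze it, we bracket the target between conditional means of observable statistics, as in Pakel and Weidner (2023).

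### 1.3. Notation

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $K$, the significance level $a$, and the constant $\kappa$ of Section 2.2. We write $u\asymp v$ if $cv\le u\le Cv$, and $u\ll v$ if $u/v\to0$. The length of an interval is $|\mathsf{CI}|$. The squared Hellinger distance is $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We set $0^0=1$ and $\min\emptyset=\infty$.

### 1.4. Outline

Section 2 describes the model, Section 3 constructs the interval, and Section 4 states the results. All proofs are in the Appendix.

## 2. The model and objects of interest

### 2.1. The model

The data are $N$ i.i.d. histories $(y_{i0},\dots,y_{iT})$ with values in $\{1,\dots,K\}$. The *type* of unit $i$ is $(y_{i0},\Pi_i)$, where $\Pi_i$ is an irreducible transition matrix with rows summing to one. Given its type, the unit follows the Markov chain $\Pi_i$. A *population* $P$ is a distribution of types, and $\mathcal A$ is the set of all populations. In particular, $y_{i0}$ may depend on $\Pi_i$ in any way.

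The heterogeneous distribution regression (HDR) model of FGLV, with logistic link $\Lambda$ and covariates $(1,y_{i(t-1)})$, specifies
$$
\Pr(y_{it}\le j\mid y_{i(t-1)}=l,\Pi_i)=\Lambda(-\alpha_i(j)-\rho_i(j)\,l),\qquad 1\le j<K .
$$

### 2.2. Heterogeneity and persistence

The two coefficients at threshold $j$ correspond one-to-one to the crossing probabilities
$$
p_{ij}=\Pr(y_{it}>j\mid y_{i(t-1)}=j,\Pi_i),\qquad q_{ij}=\Pr(y_{it}\le j\mid y_{i(t-1)}=j+1,\Pi_i).
$$
Write $\mathsf o(p)=p/(1-p)$. Because the index is linear in $l$, the odds of crossing threshold $j$ are
$$
\mathsf o(p_{ij})^{d+1}\mathsf o(q_{ij})^{d}\ \text{ from state } j-d,\qquad
\mathsf o(p_{ij})^{d}\mathsf o(q_{ij})^{d+1}\ \text{ from state } j+1+d. \tag{2.1}
$$

Fix $\kappa\ge1$. Let $\mathcal P(\sigma,M)$ be the set of HDR populations for which there is a *center* $p_j^\circ,q_j^\circ\in[1/(\kappa M),1/M]$ such that, almost surely,
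$$
|p_{ij}/p_j^\circ-1|\le\sigma,\qquad |q_{ij}/q_j^\circ-1|\le\sigma,\qquad 1\le j<K .
$$
The homogeneous populations are those with $\sigma=0$. A superscript $\circ$ always denotes evaluation at the center.

By (2.1), there is $M_0=M_0(K,\kappa)$ such that, for $M\ge M_0$ and $\sigma\le1/2$, all these coefficients define valid transition matrices and
$$
\Pi_i(j,l)\asymp M^{-(2|j-l|-1)},\qquad j\ne l. \tag{2.2}
$$
For $K=2$ we take $M_0=4$.

### 2.3. Stationary distributions

Let $\pi_i$ be the stationary distribution of $\Pi_i$. Fix $y\in\{1,\dots,K-1\}$. As in Section 2.5 of FGLV, the object of interest is
$$
F_\infty(y)=\mathbb E\sum_{j\le y}\pi_i(j).
$$
An interval is *valid on* a set of populations if it covers $F_\infty(y)$ with probability at least $1-a$ at each of them. The freedom in the initial condition matters. If every unit were known to start from $\pi_i$, then $F_\infty$ would simply be the distribution of $y_{i0}$.

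## 3. Inference

### 3.1. Inference problem

We first give an informal account of the exponents. Suppose $\lambda$ is small and each state initially contains a fixed share of the units. If homogeneity is known, the pooled data contain about $N\lambda$ crossings of each threshold in each direction. They determine $F_\infty(y)$ with error $(N\lambda)^{-1/2}$.

Without that knowledge one must also bound the variance of the crossing probabilities, because $\pi_i$ is nonlinear in them. The hardest case is the exit probability of state $K$ among units that start in state 1. Such a unit needs $K-1$ moves to reach state $K$, and three more to leave it twice. This happens with probability of order $\lambda^{K+2}$.

One could instead use the timing of a single exit. The required histories have probability of order $\lambda^K$, but heterogeneity changes their likelihood by a relative amount of order $\lambda$. The information is again $\lambda^{K+2}$.

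### 3.2. The confidence interval

For $1\le n\le T$, let $m_n$ be the largest odd integer not exceeding $T/n$, so that $T/(3n)\le m_n\le T/n$. The *$n$-skeleton* of unit $i$ is $(y_{i0},y_{im_n},\dots,y_{i(nm_n)})$. Its initial state and transition counts take at most $J_n=K(n+1)^{K^2}$ values. Let $P_n$ be their distribution under $P$, and $\widehat P_n$ their empirical distribution.

Let $h=\lceil T/2\rceil$ and $x_{it}=1\{y_{it}\le y\}$. Let $X_i$ be the average of $x_{ih},\dots,x_{iT}$. Let $V_i$ indicate that the sequence $x_{i0},\dots,x_{ih}$ either never changes or changes at every step.

**Algorithm 3.1 (Confidence Interval for the Stationary Distribution).**

*Step 1.* Retain the populations $P\in\mathcal A$ such that $H^2(\widehat P_n,P_n)\le 4n^2J_n/(aN)$ for all $n\le T$.

*Step 2.* Among these, retain those such that, for $Z\in\{X,V\}$,
$$
|\bar Z-\mathbb E_PZ|\le \widehat s_Z\sqrt{\frac{2\log(16/a)}N}+\frac{7\log(16/a)}{3(N-1)},
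$$
where $\bar Z$ is the sample mean and $\widehat s_Z^{\,2}$ is the unbiased sample variance.

*Step 3.* Report the smallest closed interval $\widehat{\mathsf{CI}}$ that contains $F_\infty(y)$ for every retained population. It is empty if no population is retained.

The constraints are convex in $P$ and the target is linear. We use this interval to prove attainability and have not optimized its constants.

## 4. Finite-Sample Theory

### 4.1. Assumptions

**Assumption 4.1.** $N\ge2$, $T\ge1$, $M\ge M_0$, $0\le\sigma\le1/2$ and $0<a<1/2$.

There is no restriction on the relative sizes of $N$ and $T$. By comparison, Assumption 5.4(ii) of FGLV bounds the inverse information per period, which keeps $M$ bounded. We measure an interval by
$$
\mathcal L(\mathsf{CI};\sigma,M):=\sup_{P\in\mathcal P(\sigma,M)}\mathbb E_P|\mathsf{CI}| .
$$
In the lower bounds, the interval may depend on $\sigma$ and $M$.

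### 4.2. Theoretical results

**Proposition 4.1 (Coverage).** *Under Assumption 4.1, $\widehat{\mathsf{CI}}$ is valid on $\mathcal A$.*

**Theorem 4.1 (Binary Outcomes).** *Suppose that $K=2$ and Assumption 4.1 holds. Let $\lambda=T/M$, and let $\Gamma$ be given by (1.2).*

*(i) Every interval that is valid on $\mathcal P(1/2,M)$ satisfies*
$$\mathcal L(\mathsf{CI};\sigma,M)\ge c\,\Gamma(c\sigma,C\lambda).$$
*The same bound holds for intervals for the mean slope $\mathbb E\rho_i(1)$.*

*(ii) The interval of Algorithm 3.1 satisfies*
$$\mathcal L(\widehat{\mathsf{CI}};\sigma,M)\le C\,\Gamma(C\sigma,c\lambda).$$
*This remains true if the minimum over $k$ is replaced by $e^{-c\lambda}$.*

Part (i) requires coverage only when every unit's transition probabilities lie within 50% of a common center. It does not rely on absorbing states. The mean slope is the simplest of the projection coefficients in Theorem 5.1 of FGLV.

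For $K=2$, let $\mathcal L^*$ be the infimum of $\mathcal L(\mathsf{CI};\sigma,M)$ over valid intervals for $F_\infty(1)$. The next result holds whether validity is required on $\mathcal A$ or only on $\mathcal P(1/2,M)$.

**Corollary 4.1.** *Suppose that $K=2$ and Assumption 4.1 holds.*

*(i) If $\sigma=0$ and $T\ge3$, then*
$$\mathcal L^*\asymp\min\{1,\ (N\lambda)^{-1/2}+(N\lambda^4)^{-1/2}+N^{-1}\}.$$
*If $T\le2$, then $\mathcal L^*\asymp1$.*

*(ii) Let $3\le T\le N$, and allow the constants to depend on $M$. If $T\log(1/\sigma)\ge C\log N$, then $\mathcal L^*\asymp\sigma/\sqrt N+1/\sqrt{NT}$. If $T\log(1/\sigma)\le c\log N$, then $\mathcal L^*\ge cN^{-1/4}$.*

*(iii) With constants depending on $M$ and $T$, $\ \mathcal L^*\asymp N^{-1/2}+\sigma^{2\lfloor (T-1)/2\rfloor}$.*

**Remark 4.1 (Intermediate heterogeneity).** Let $\sigma=N^{-g}$ and $\lambda=N^{-b}$ for fixed $g,b>0$, and let $N,T\to\infty$. Only boundedly many $k$ then matter in (1.2), so the two bounds agree up to a constant factor depending on $g$ and $b$. They give $\mathcal L^*\asymp N^{-\gamma}$ with
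$$
\gamma=\max\Big\{0,\ \max_{k\ge1}\min(2kg,\ 1/2-2kb)\Big\}.
$$
The optimal rate thus has infinitely many phases as $(g,b)$ varies.

**Theorem 4.2 (Ordered Outcomes with Rare Moves).** *Let $K\ge2$, and suppose that Assumption 4.1 holds. There is $T_0=T_0(K,\kappa)$ such that the following statements hold for $T_0\le T\le M$.*

*(i) Suppose either that $\mathsf{CI}$ is valid on $\mathcal A$, or that it is valid on $\mathcal P(1/2,M)$ and $M\le T^3$. Then*
$$\mathcal L(\mathsf{CI};0,M)\ge c\min\{1,(N\lambda^{K+2})^{-1/2}\}.$$
*The bound holds at a homogeneous population whose initial state is uniformly distributed.*

*(ii) The interval of Algorithm 3.1 satisfies*
$$\mathcal L(\widehat{\mathsf{CI}};\sigma,M)\le C\min\{1,\ \sigma^2+(N\lambda^{K+2})^{-1/2}\}.$$

The two bounds match whenever $\sigma^2\le C(N\lambda^{K+2})^{-1/2}$. In the range $T_0\le T\le M$, an interval that is valid on $\mathcal A$ can shrink at all homogeneous populations if and only if $M\ll TN^{1/(K+2)}$.

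**Remark 4.2 (Rare types).** The term $1/N$ in (1.2) comes from rare subpopulations, which Assumption 5.4(i) of FGLV excludes. The bound in Theorem 4.2 does not. Its least favorable alternative splits a fixed share $1/K$ of the units evenly between two types.

**Remark 4.3 (Poverty traps).** Let $K=2$ and $4\le T\le M$, and label poverty as state 2. Appendix D shows that the sample from a homogeneous population can be within any given total variation distance of the sample from a population with a trapped group. This group has share of order $\min\{1,(N\lambda^4)^{-1/2}\}$. Its members start outside poverty, and their expected poverty spells are arbitrarily long.

## 5. Conclusion

For the stationary distribution of a binary outcome, the adaptive length of FGLV can be attained with far fewer periods than their condition requires. When spells outlast the panel, no valid procedure retains the pooled rate. The loss at homogeneous populations is then a power of $M/T$ that increases with the number of states.

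Three questions remain open. For $K\ge3$ we have determined the optimal length only under rare moves and weak heterogeneity. For $K=2$ we have not found the exact constant in the threshold $T\log(1/\sigma)\asymp\log N$. Finally, our upper bounds do not cover additional covariates or continuous outcomes.

## Appendix A. Technical details for the confidence interval

### A.1. Proof of Proposition 4.1

The squared Hellinger distance is at most the $\chi^2$ divergence, so $\mathbb E_PH^2(\widehat P_n,P_n)\le J_n/N$. By Markov's inequality, the true population fails Step 1 with probability at most $\sum_na/(4n^2)\le a/2$.

Theorem 4 of Maurer and Pontil (2009) states that, for i.i.d. $Z_i\in[0,1]$, with probability at least $1-\epsilon$,
$$
\mathbb EZ-\bar Z\le\widehat s_Z\sqrt{2\log(2/\epsilon)/N}+7\log(2/\epsilon)/\{3(N-1)\}.
$$
Apply it with $\epsilon=a/8$ to $X$, $1-X$, $V$ and $1-V$. The true population fails Step 2 with probability at most $a/2$. ∎

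### A.2. A bracketing lemma

Let $P^0\in\mathcal P(\sigma,M)$ be the true population, with expectation $\mathbb E_0$. For a function $f$ of the type, define
$$
\Delta(f)=\sup\{|\mathbb E_Pf-\mathbb E_0f|:P\text{ is retained}\},
$$
with $\Delta(f)=0$ if no population is retained. For $f=\sum_{j\le y}\pi(j)$ we have $|\widehat{\mathsf{CI}}|\le\min\{1,2\Delta(f)\}$.

Call a function of the type *$n$-observable with norms $(A_2,A_\infty)$* if it equals $\mathbb E[Z\mid\text{type}]$ for a function $Z$ of the $n$-skeleton with $\mathbb E_0Z^2\le A_2^2$ and $|Z|\le A_\infty$. Such functions enter only the analysis, so they may depend on $P^0$.

**Lemma A.1.** *Suppose that $|f-\Psi|\le\Phi$ for every type, where $\Psi$ and $\Phi$ are $n$-observable with norms $(A_2,A_\infty)$. Then*
$$
\mathbb E_0\Delta(f)\le2\mathbb E_0\Phi+CA_2\sqrt{n^{K^2+2}/N}+CA_\infty n^{K^2+2}/N .
$$

*Proof.* Every retained $P$ satisfies
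$$H(P_n,P_n^0)\le\eta:=2n\sqrt{J_n/(aN)}+H(\widehat P_n,P^0_n),$$
and $\mathbb E_0\eta^2\le Cn^{K^2+2}/N$. Skeletons with the same initial state and transition counts are equally likely under every population. Hence $\eta$ also bounds the Hellinger distance between the laws $Q$ and $Q^0$ of the whole skeleton.

Write $Q-Q^0=2\sqrt{Q^0}(\sqrt Q-\sqrt{Q^0})+(\sqrt Q-\sqrt{Q^0})^2$. By the Cauchy–Schwarz inequality, $\Delta(\Psi)$ and $\Delta(\Phi)$ are at most $2A_2\eta+A_\infty\eta^2$. Finally, $\Delta(f)\le\Delta(\Psi)+\Delta(\Phi)+2\mathbb E_0\Phi$. ∎

## Appendix B. A high-level lower bound

**Lemma B.1.** *Suppose that an interval has coverage at least $1-a$ at $P$ and $P'$, and that the two laws of the sample are within total variation distance $1/2-a$. Then $\mathbb E_P|\mathsf{CI}|$ is at least $1/2-a$ times the difference between the two targets. The condition on the laws holds if the $\chi^2$ divergence for one history is at most $c/N$.*

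*Proof.* Under $P$, the interval contains both targets with probability at least $1-2a-(1/2-a)$. For the last claim, the divergence between the two samples is $(1+\chi^2)^N-1$. ∎

Let $\Pi_z$ be the HDR matrix with $q_{K-1}=(1+z)/M$ and all other crossing probabilities equal to $1/M$. We call this the *HDR family*. The *one-row family* takes row $K$ from this matrix and all other rows from $\Pi_0$. The two families coincide when $K=2$.

In either family, let $L_z$ be the likelihood ratio of $\Pi_z$ to $\Pi_0$ for a history that starts in state 1. Its formula also makes sense for complex $z$. Let $\|\cdot\|_2$ be the $L^2$ norm under $\Pi_0$ started in state 1.

For a probability measure $\mu$ on $(-1,1)$, define a population $P[\mu]$ as follows. The initial state is uniform. Units that start in state 1 have matrix $\Pi_v$ with $v\sim\mu$, and all other units have $\Pi_0$. Then
$$
\chi^2(P[\mu'],P[\mu])\le\frac1{\mu(\{0\})}\Big\|\int L_v\,d(\mu'-\mu)(v)\Big\|_2^2 . \tag{B.1}
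$$

For distinct nodes $v_0,\dots,v_{2k}\in[-1,1]$, let $\nu$ be the signed measure with mass $\prod_{l\ne j}(v_j-v_l)^{-1}$ at $v_j$. Integration against $\nu$ gives the divided difference of order $2k$. In particular, it annihilates polynomials of degree below $2k$.

**Lemma B.2.** *Let $k\ge1$ and $2\le R\le M/2$. For the HDR family with $K\ge3$, assume also that $R^3\le8M^2$. Then*
$$
\Big\|\int L_v\,d\nu(v)\Big\|_2^2\le4\,(2/R)^{4k}R^{2-K}e^{C\lambda R}.
$$

*Proof.* **Step 1: one-period bounds.** Let $|z|\le R$ and $D=\Pi_z-\Pi_0$. In row $K$, the only nonzero entries of $D$ are $D(K,K-1)=-D(K,K)=z/M$.

In the HDR family there are also nonzero entries in rows $K-1-d$, for $d\ge1$, and columns $K-1$ and $K$. By (2.1) they are analytic in $z$ and bounded by $CR^dM^{-2d-1}$, after enlarging $M_0$ if necessary. By (2.2) and $R^3\le8M^2$, these entries satisfy
$$
|D|^2/\Pi_0\le CR^{2d}M^{-2d-1}\le CM^{-1}R^{-d}.
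$$

Consequently $W(j,l):=|\Pi_z(j,l)|^2/\Pi_0(j,l)$ is at most

- $1+CR/M$ on the diagonal;
- $CM^{-1}R^{1-\ell}$ for an upward move of size $\ell$;
- $CR^2/M$ for the move from $K$ to $K-1$;
- $C/M$ for any other downward move.

**Step 2: summing over histories.** Let $\mathcal E$ be the event that the history visits $\{K-1,K\}$, counting time 0. Outside $\mathcal E$ we have $L_z=1$. Moreover, $\|L_z1_{\mathcal E}\|_2^2$ is the sum of $\prod_tW(y_{t-1},y_t)$ over the histories in $\mathcal E$.

Give a partial history ending in state $l$ the weight $R^{l-K+1}$ if it has not yet visited $\{K-1,K\}$, and $\max(1,R^{l-K+1})$ otherwise. An upward move of size $\ell$ multiplies the weight by at most $R^\ell$. The move from $K$ to $K-1$ divides it by $R$, and no other move increases it.

By Step 1, the weighted sum of the products of $W$ grows by a factor of at most $1+CR/M$ each period. It starts at $R^{2-K}$, and histories in $\mathcal E$ have weight at least one. Therefore
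$$
\|L_z1_{\mathcal E}\|_2^2\le R^{2-K}e^{C\lambda R}.
$$

**Step 3: Cauchy's formula.** Since $\nu$ annihilates constants,
$$
\int L_v\,d\nu(v)=\frac1{2\pi \mathrm i}\oint_{|z|=R}\frac{L_z1_{\mathcal E}}{\prod_j(z-v_j)}\,dz .
$$
The claim follows from Step 2, the bound $|z-v_j|\ge R/2$ and Minkowski's inequality. ∎

## Appendix C. Proof of Theorem 4.1 and Corollary 4.1

### C.1. Proof of Theorem 4.1(i)

Write $\mathcal L=\mathcal L(\mathsf{CI};\sigma,M)$. Under $\Pi_v$, the stationary probability of state 1 is $1-1/(2+v)$. The slope is a constant plus $\log(M-1-v)-\log(1+v)$.

Let $f(v)$ be either function. Since $M\ge4$, differentiation gives $|f'|\ge c$ and $|f^{(2k)}|/(2k)!\ge c^k$ on $[-1/2,1/2]$. Hence $|\int f\,d\nu|\ge c^k$ when the nodes lie in this interval.

**Step 1: the first three terms.** Write $[v]$ for the point mass at $v$. Apply Lemma B.1 to $P[\mu]$ and $P[\mu']$ for three pairs.

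- Take $\mu=([-\sigma]+[\sigma])/2$, and let $\mu'$ shift mass $c/\sqrt N$ from one point to the other. Then $\chi^2\le4c^2/N$, so $\mathcal L\ge c\sigma/\sqrt N$.
- Take $\mu=[0]$, and let $\mu'$ move mass $c/N$ to $1/2$. The samples are within total variation distance $c$, so $\mathcal L\ge c/N$.
- Take $\mu=[0]$ and $\mu'=[\tau]$ with $\tau=c\min\{1,(N\lambda)^{-1/2}\}$. Each row of $W$ sums to at most $1+2\tau^2/M$. Thus $\chi^2\le e^{2\lambda\tau^2}-1$, and $\mathcal L\ge c\min\{1,(N\lambda)^{-1/2}\}$.

**Step 2: hiding distant types behind nearby ones.** For a small constant $c_0\le1/4$, put $a_k=(c_0\sigma)^{2k}$. Put $b_k=(c_0k/\lambda)^{2k}/\sqrt N$ if $k\le(T-1)/2$, and $b_k=\infty$ otherwise. We claim that
$$
\mathcal L\ge c\min(a_{k-1},b_k)\qquad\text{for every }k\ge1. \tag{C.1}
$$
This is trivial if $\sigma=0$ and $k\ge2$.

In all other cases, take the nodes $\pm1/2$ and the $2k-1$ inner nodes $j\sigma/(2k)$, $|j|\le k-1$. The measure $\nu$ has total mass zero and is positive at $\pm1/2$. Its negative part $\nu^-$ is therefore supported on the inner nodes, and has mass
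$$
|\nu^-|\le\frac{16}3\Big(\frac{2k}\sigma\Big)^{2k-2}\sum_{|j|<k}\frac1{(k-1+j)!\,(k-1-j)!}\le C(C/\sigma)^{2k-2}.
$$
For $k=1$, the powers with exponent $2k-2$ are read as one.

For $\epsilon\le c(c\sigma)^{2k-2}$, define
$$
\mu=\epsilon\nu^-+(1-\epsilon|\nu^-|)[0],\qquad\mu'=\mu+\epsilon\nu .
$$
Both are probability measures, and $\mu(\{0\})\ge1/2$. We have $P[\mu]\in\mathcal P(\sigma,M)$ and $P[\mu']\in\mathcal P(1/2,M)$. Their targets differ by at least $\epsilon c^k$.

We now consider three cases.

- If $k>(T-1)/2$, then $L_v$ is a polynomial in $v$ of degree at most $T-1<2k$. The two populations generate the same law of the data, and (C.1) follows.
- If $2\lambda\le k\le(T-1)/2$, take $R=k/\lambda\in[2,M/2]$. By (B.1) and Lemma B.2, $\chi^2\le\epsilon^2(C\lambda/k)^{4k}$. Requiring also $\epsilon\le c(ck/\lambda)^{2k}/\sqrt N$ gives (C.1).
- If $k<2\lambda$ and $k\le(T-1)/2$, then $\lambda>1/2$ and $N\lambda>1$. Also $b_k\le1/(\lambda\sqrt N)\le2(N\lambda)^{-1/2}$, so (C.1) follows from Step 1.

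**Step 3: choosing $k$.** Let $k^*$ be the smallest $k\ge1$ with $b_k\ge a_k$. Then $a_{k^*}+b_{k^*}\le2b_{k^*}$. If $k^*>1$, then also $a_{k^*-1}+b_{k^*-1}\le2a_{k^*-1}$. Since $a_0=1$,
$$
\min\{1,\min_{k\ge1}(a_k+b_k)\}\le2\min(a_{k^*-1},b_{k^*}).
$$
Together with (C.1) and Step 1, this proves part (i). ∎

### C.2. Proof of Theorem 4.1(ii)

We work with the chain $x_t=1\{y_t=1\}$. Let $p$ and $q$ be its probabilities of moving from 0 to 1 and from 1 to 0. Put $\pi=p/(p+q)$ and $r=1-p-q$. The target is $\mathbb E\pi$, and
$$\mathbb E[x_t\mid\text{type}]=\pi+(x_0-\pi)r^t .$$
We give the constructions for $x_0=0$. Those for $x_0=1$ follow by exchanging the labels. Write $s_N=\sigma/\sqrt N+(N\lambda)^{-1/2}+1/N$.

**Step 1: the time average and its bias.** Let $B=\pi-\mathbb E[X\mid\text{type}]$. Then $B=\pi b(r)$, where $b(r)$ is the average of $r^h,\dots,r^T$.

Under $P^0$ we have $1/4\le r\le1-c/M$. Hence $|B|\le e^{-c\lambda}$. Conditional covariances at lag $t$ are at most $r^t$, so the conditional variance of $X$ is at most $C/\lambda$. Since $|\pi-\pi^\circ|\le C\sigma$, it follows that $\mathrm{Var}_0X\le C(\sigma^2+1/\lambda)$. The constraint on $X$ in Algorithm 3.1 then gives
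$$
\mathbb E_0\Delta(\pi)\le Cs_N+\mathbb E_0\Delta(B). \tag{C.2}
$$

Every type satisfies
$$
r\le1-p\quad\text{and}\quad -r\le pq\le\min(p,q). \tag{C.3}
$$
Considering the constant history if $r\ge0$, and the alternating history if $r<0$, we obtain $|B|\le|r|^h\le\mathbb E[V\mid\text{type}]$.

Because $\widehat s_V^{\,2}\le2\bar V$, every retained $P$ has $\mathbb E_PV\le C(\bar V+1/N)$. Also $\mathbb E_0V\le2e^{-c\lambda}$. Therefore
$$\mathbb E_0\Delta(\pi)\le C(s_N+e^{-c\lambda}).$$
This is the last claim of part (ii). It also proves the first claim when $\lambda\ge C_1\log N$ for a large $C_1$. From now on, let $\lambda<C_1\log N$ and fix $1\le k\le(T-1)/2$.

**Step 2: an observable measure of heterogeneity.** Consider an $n$-skeleton $\tilde x_0,\dots,\tilde x_n$ with $n\ge2k+1$. Put $m=m_n$ and $\delta=m/M$. The constants in this step also depend on an upper bound for $\delta$.

With $z=r^m$, the skeleton has transition probabilities $\tilde p=\pi(1-z)$ and $\tilde q=(1-\pi)(1-z)$. Define
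$$
u=\frac{\tilde p}{\tilde p^\circ}-1,\qquad v=\frac{\tilde q}{\tilde q^\circ}-1,\qquad\Phi_k=u^{2k}+\frac{\tilde p}{\tilde p^\circ}\,v^{2k}.
$$
At the center and under $P^0$, both $\tilde p$ and $\tilde q$ are of order $\delta$. In the maximum row sum norm, $\|\Pi^m-(\Pi^\circ)^m\|\le m\|\Pi-\Pi^\circ\|\le C\sigma\delta$ under $P^0$. Hence $\mathbb E_0\Phi_k\le(C\sigma)^{2k}$.

We claim that $\Phi_k$ is observable from $2k+1$ steps, with norms
$$
\big((C/\delta)^{2k},\ (C/\delta)^{2k+1}\big). \tag{C.4}
$$

The term $u^{2k}$ is a polynomial in $1-\tilde p$ whose coefficients have absolute sum at most $(2/\tilde p^\circ)^{2k}$. Replace $(1-\tilde p)^t$ by $1\{\tilde x_1=\dots=\tilde x_t=0\}$.

For the second term, write $v^{2k}=\sum_{t\le2k}\gamma_t(1-\tilde q)^t$. Here $\sum|\gamma_t|\le(2/\tilde q^\circ)^{2k}$ and $\sum\gamma_t=1$. Use the statistic
$$(\tilde p^\circ)^{-1}\sum_{t\le 2k}\gamma_t1\{\tilde x_1=\dots=\tilde x_{t+1}=1\},$$
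which is bounded by $(C/\delta)^{2k+1}$. It vanishes if $\tilde x_1=0$, and equals $1/\tilde p^\circ$ if $\tilde x_1=\dots=\tilde x_{2k+1}=1$. The remaining event has $P^0$-probability at most $Ck\delta^2$. This proves (C.4).

**Step 3: the case $k<c_1\lambda$.** The constant $c_1\le1/12$ is chosen at the end of this step. Take $n=\lfloor\lambda\rfloor$, so that $1/3\le\delta\le2$. At the center and under $P^0$, the quantities $z$, $\tilde p$ and $\tilde q$ lie in $[c,1-c]$.

Since $m$ is odd, $z$ determines $r$, and
$$B=\tilde p\,g(z),\qquad g(z)=b(z^{1/m})/(1-z).$$
We have $h/m\ge n/2$. Thus, for a constant $\zeta>0$, the function $g$ is analytic and bounded by $Ce^{-cn}$ on the complex disc $|z-z^\circ|\le2\zeta$.

Let $g_k$ be its Taylor polynomial of degree $2k-1$ at $z^\circ$, and put $\Psi=\tilde p\,g_k(z)$. By Cauchy's estimates, the coefficients of $g_k$ in powers of $z$ have absolute sum at most $C^ke^{-cn}$. Moreover, $\tilde pz^t=\mathbb E[\tilde x_{t+1}-\tilde x_t\mid\text{type}]$. So $\Psi$ is observable with both norms at most $C^ke^{-cn}$. For every type,
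$$
|B-\Psi|\le
\begin{cases}
C^ke^{-cn}|z-z^\circ|^{2k},&|z-z^\circ|\le\zeta,\\
|z|^{n/2}+C^ke^{-cn},&|z-z^\circ|>\zeta .
\end{cases}
$$

Next, $|z-z^\circ|^{2k}\le C^k\Phi_k$ for every type. If $\tilde p\ge\tilde p^\circ/2$, this follows from $|z-z^\circ|\le|u|+|v|$. Otherwise it follows from $|u|>1/2$.

Put $j=\lfloor n/4\rfloor$ and $\omega=(1-\tilde p)^{2j}+(\tilde p\tilde q)^j$. Applying (C.3) to the skeleton gives $|z|^{n/2}\le\omega$. Hence, for every type,
$$
|B-\Psi|\le\Phi:=C^k(e^{-cn}+\omega)\Phi_k .
$$

The number $\omega$ is the probability that the first $2j$ steps are constant or alternating. In both cases the chain ends in state 0, and under $P^0$ this probability is at most $Ce^{-cn}$. Since $2j+2k+1\le n$, we can multiply the indicator of this event by the statistic of Step 2 computed from the next $2k+1$ steps. Thus $\Phi$ is observable with norms $(C^ke^{-cn},C^k)$. By Lemma A.1,
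$$
\mathbb E_0\Delta(B)\le(C\sigma)^{2k}+C^ke^{-cn}n^3/\sqrt N+C^kn^6/N .
$$

These constants do not depend on $c_1$. Since $k<c_1\lambda<c_1C_1\log N$, we can choose $c_1$ so that $C^k\le\min(e^{cn/2},N^{1/4})$. The last two terms are then at most $C(N\lambda)^{-1/2}$. By (C.2),
$$\mathbb E_0\Delta(\pi)\le Cs_N+(C\sigma)^{2k}.$$

**Step 4: the case $k\ge c_1\lambda$.** Take $n=2k+1$, so that $\lambda/(9k)\le\delta\le1/(2c_1)$. Put
$$
\phi(z)=\Big(\frac{z-z^\circ}{1-z^\circ}\Big)^{2k}=\sum_{t\le2k}\phi_tz^t,\qquad\Psi=\pi(1-\phi(z)).
$$
Since $\phi(1)=1$, the function $\Psi$ is the conditional mean of $\sum_t\phi_t\tilde x_t$. This statistic is bounded by $(C/\delta)^{2k}$.

We show that $|\pi-\Psi|=\pi\phi(z)\le4^k\Phi_k$ for every type. The ratio $(z^\circ-z)/(1-z^\circ)$ is a convex combination of $u$ and $v$, so $\phi(z)\le u^{2k}+v^{2k}$. This proves the bound if $\pi\le2\tilde p/\tilde p^\circ$. Otherwise $\tilde p\le1-z<\tilde p^\circ/2$, which gives $\phi(z)\le1\le4^ku^{2k}$.

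Lemma A.1 and (C.4) now yield
$$\mathbb E_0\Delta(\pi)\le(C\sigma)^{2k}+\beta+\beta^2,\qquad \beta=(Ck/\lambda)^{2k}/\sqrt N .$$
Since $\Delta(\pi)\le1$, we may replace $\beta^2$ by $\beta$. Steps 3 and 4 cover every admissible $k$, which proves part (ii). ∎

### C.3. Proof of Corollary 4.1

For (i), the minimum of $(k/\lambda)^{2k}$ equals $\lambda^{-2}$ if $\lambda\le1$, and is at most $\lambda^{-1/2}$ if $\lambda\ge1$. No $k$ is admissible if $T\le2$. Part (iii) follows by taking the largest admissible $k$.

For the first claim of (ii), take $k=\max(1,\lfloor cT\rfloor)$ with $c$ small. The term involving $(k/\lambda)^{2k}$ in the upper bound is then at most $C(NT)^{-1/2}$. If $\sigma$ is below a small constant, then $(C\sigma)^{2k}\le\sigma^k\le1/N$. Otherwise $T$ exceeds a large multiple of $\log N$, and $e^{-c\lambda}\le1/N$. Finally, $1/N\le(NT)^{-1/2}$.

For the second claim, the lower bound is at least $c(c\sigma)^T\ge c\exp\{-CT\log(1/\sigma)\}$. ∎

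## Appendix D. Proof of Theorem 4.2

### D.1. Proof of part (i)

Use the one-row family if the interval is valid on $\mathcal A$, and the HDR family otherwise. Take $R=2/\lambda$. Then $2\le R\le M/2$ for $4\le T\le M$, and $M\le T^3$ implies $R^3\le8M^2$.

Let $\mu=[0]$ and $\mu'=([-\tau]+[\tau])/2$ with $0<\tau\le1/2$. Then $\mu'-\mu=\tau^2\nu$ for the nodes $-\tau,0,\tau$. By (B.1) and Lemma B.2,
$$
\chi^2(P[\mu'],P[\mu])\le C\tau^4\lambda^{K+2}.
$$

Let $G_v$ be the birth–death generator whose rates all equal one, except for the rate $1+v$ from $K$ to $K-1$. By (2.1), the difference $M(\Pi_v-I)-G_v$ and its first two derivatives are $O(M^{-2})$ on $|v|\le1/2$. The stationary distribution of $G_v$ gives $\{1,\dots,y\}$ the probability
$$
\frac{y(1+v)}{(K-1)(1+v)+1},
$$
whose second derivative is at most $-c$.

Stationary distributions depend smoothly on irreducible generators. The same curvature bound therefore holds for $\Pi_v$ when $M\ge T_0$ is large. The two targets thus differ by at least $c\tau^2$. Take $\tau^2=c\min\{1,(N\lambda^{K+2})^{-1/2}\}$ and apply Lemma B.1. ∎

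For Remark 4.3, let $K=2$ and take $\mu'=(1-\epsilon)[0]+\epsilon([-\tau]+[\tau])/2$, with $\tau$ arbitrarily close to one. The same calculation gives $\chi^2\le C\epsilon^2\lambda^4$. A share $\epsilon/4$ of the units then has an expected spell of $M/(1-\tau)$ in state 2.

### D.2. Proof of part (ii)

Take a constant $n\ge2K$, to be chosen large, and let $T_0\ge n$. Put $m=m_n$ and $\delta=m/M$, so that $\lambda/(3n)\le\delta\le1/n$. Let $\epsilon=(N\delta^{K+2})^{-1/2}$. We may assume that $\epsilon\le1$. The constants in Steps 1–3 do not depend on $n$.

**Step 1: notation and bounds under $P^0$.** For a type with initial state $s$, put $S=\Pi^m$. Define
$$A_{jl}=S(j,l)/\delta\quad(j\ne l),\qquad e_j=\sum_{l\ne j}A_{jl}.$$
Let $w(j,l)$ be the product of the entries of $A$ along the direct nearest-neighbor path from $j$ to $l$, with $w(j,j)=1$. The quantity $\xi_{jl}=A_{jl}\,w(l,j)$ corresponds to the loop that jumps from $j$ to $l$ and returns one state at a time.

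Under $P^0$, (2.2) shows that the conditional expectation of $\delta^{-|y_t-y_{t-1}|}$ is at most $1+C/m$. Iterating over $m$ periods and applying Markov's inequality gives
$$
S(j,l)\le C\delta^{|j-l|}. \tag{D.1}
$$
The center also satisfies (D.1). Since $S^\circ=I+m(\Pi^\circ-I)+O(\delta^2)$, the nearest-neighbor entries of $A^\circ$ are at least $c$ when $n$ is large. Finally, $\|S-S^\circ\|\le m\|\Pi-\Pi^\circ\|$ gives $\|A-A^\circ\|\le C\sigma$ under $P^0$.

Call a pair $j\ne l$ *short* if $\delta^{|j-l|-1}\ge\epsilon$, and *long* otherwise. Neighboring states form short pairs. Let $b_{jl}$ be the state closest to $s$ among those between $j$ and $l$ inclusive. Then
$$
|b_{jl}-s|+|j-l|\le K-1. \tag{D.2}
$$
Define
$$
\Phi=\epsilon+\sum_jw(s,j)(e_j-e_j^\circ)^2+\sum_{\text{short}}w(s,b_{jl})(\xi_{jl}-\xi_{jl}^\circ)^2+\sum_{\text{long}}w(s,j)A_{jl}.
$$
The preceding bounds give $\mathbb E_0\Phi\le C(\sigma^2+\epsilon)$.

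**Step 2: a small $\Phi$ forces $A$ to be near $A^\circ$.** We claim that, for a small constant $c_2\le1$, every type with $\Phi\le c_2$ satisfies
$$
\|A-A^\circ\|\le C\Phi^{1/2}. \tag{D.3}
$$

We first show that $w(s,j)\ge c$ and $e_j\le C$ for all $j$, by induction outward from $s$. Both bounds hold at $j=s$. Suppose that they hold at $j$, and let $l$ be the next state away from $s$.

Since $b_{jl}=j$, a small $c_2$ gives $A_{jl}A_{lj}=\xi_{jl}\ge\xi_{jl}^\circ/2\ge c$. As $A_{lj}\le e_l$, this implies $w(s,l)\ge c/e_l$. Then $(c/e_l)(e_l-e_l^\circ)^2\le1$, so $e_l\le C$. It follows that $w(s,l)$, $A_{jl}$ and $A_{lj}$ are all at least $c$. This completes the induction.

All the products $w$ therefore lie in $[c,C]$. Hence $|e_j-e_j^\circ|\le C\Phi^{1/2}$, and $|\xi_{jl}-\xi_{jl}^\circ|\le C\Phi^{1/2}$ for short pairs. For long pairs, $A_{jl}+A_{jl}^\circ\le C\Phi$ by (D.1).

Let $D_1$ be the largest value of $|A_{jl}-A_{jl}^\circ|$ over $|j-l|=1$. Let $D_2$ be the largest value over $|j-l|\ge2$, with $D_2=0$ if $K=2$. We have
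$$
A_{jl}-A_{jl}^\circ=\frac{\xi_{jl}-\xi_{jl}^\circ+A_{jl}^\circ\{w^\circ(l,j)-w(l,j)\}}{w(l,j)},
$$
and $A_{jl}^\circ\le C\delta$ for $|j-l|\ge2$. Thus $D_2\le C\Phi^{1/2}+C\delta D_1$.

The nearest-neighbor entries can be recovered successively, starting from $j=1$ and $A_{10}:=0$, by
$$
A_{j,j+1}=e_j-A_{j,j-1}-\sum_{|l-j|\ge2}A_{jl},\qquad A_{j+1,j}=\xi_{j,j+1}/A_{j,j+1}.
$$
This gives $D_1\le C(\Phi^{1/2}+D_2)$. Taking $n$ large, so that $\delta$ is small, proves (D.3).

**Step 3: bracketing the target.** The stationary distribution of $\Pi$ is also stationary for the generator with rates $A$. Consider the convex set of rates whose nearest-neighbor entries lie in $[c,C]$ and whose other entries lie in $[0,C]$. On this set, the Markov chain tree formula expresses $f=\sum_{j\le y}\pi(j)$ as a ratio of polynomials in $A$ with denominator at least $c$. Its first two derivatives are therefore bounded.

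Let $g_{jl}$ be its partial derivatives at $A^\circ$, and put
$$
\Psi=f^\circ+\sum_{j\ne l}g_{jl}\frac{w(s,j)}{w^\circ(s,j)}(A_{jl}-A_{jl}^\circ).
$$
If $\Phi\le c_2$, Taylor's theorem and (D.3) give $|f-\Psi|\le C\|A-A^\circ\|^2\le C\Phi$.

For an arbitrary type, $w(s,j)e_j\le Cw(s,j)+\Phi$. Also $w(s,l)\le w(s,j)e_j$ when $l$ is the next state away from $s$. Induction gives $|\Psi|\le C(1+\Phi)$. Hence $|f-\Psi|\le C\Phi$ also holds when $\Phi>c_2$.

**Step 4: observability.** Both $\Psi$ and $\Phi$ are linear combinations, with bounded coefficients, of the following three kinds of terms. Each uses at most $2K$ skeleton steps. We bound probabilities under $P^0$ by (D.1).

(a) *The terms $w(s,j)$ and $w(s,j)A_{jl}$.* Put $d=|j-s|\le K-1$. These terms are path probabilities divided by $\delta^d$ and $\delta^{d+1}$, respectively. The rescaled indicators are bounded by $\delta^{-K}$ and have second moment at most $C\delta^{-K}$.

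(b) *The terms $w(s,j)e_j^2$.* Write
$$\delta^2e_j^2=(1-S(j,j))-S(j,j)(1-S(j,j)).$$
Consider the event that the chain goes directly to $j$ and leaves at once, and the event that it goes directly to $j$, stays once and then leaves. The term is the conditional mean of $\delta^{-d-2}$ times the difference of their indicators. Each event has probability at most $C\delta^{d+1}$. The statistic is thus bounded by $\delta^{-K-1}$ and has second moment at most $C\delta^{-d-3}\le C\delta^{-K-2}$.

(c) *The terms $w(s,b_{jl})\xi_{jl}^{\,u}$ for short pairs and $u\in\{1,2\}$.* Put $d=|b_{jl}-s|$ and $\ell=|j-l|$. The term is $\delta^{-d-u(\ell+1)}$ times the probability of going directly to $b_{jl}$ and then completing the loop $u$ times. That probability is at most $C\delta^{d+2u\ell}$. By (D.2), the second moment is at most $C\delta^{-d-2u}\le C\delta^{-K-2}$. Because the pair is short, the statistic is bounded by
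$$\delta^{-(d+\ell+3)}\delta^{-(\ell-1)}\le\delta^{-K-2}/\epsilon .$$

Thus $\Psi$ and $\Phi$ are $n$-observable with norms $(C\delta^{-(K+2)/2},\,C\delta^{-K-2}/\epsilon)$. Lemma A.1 gives
$$
\mathbb E_0\Delta(f)\le C(\sigma^2+\epsilon)+\frac{C}{\sqrt{N\delta^{K+2}}}+\frac{C}{\epsilon N\delta^{K+2}}\le C(\sigma^2+\epsilon).
$$
Since $\delta\asymp\lambda$, this proves part (ii). ∎
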